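# Towards Understanding Step Size Annealing: A $k^{5/3}$ Threshold for SGD on a Two-Layer Convolutional Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** A decaying step size is widely believed to steer SGD away from bad local optima. We determine how slow the decay must be for a two-layer ReLU convolutional network that has one global and one spurious optimum. The network has $k$ Gaussian patches of dimension proportional to $k$, and the teacher's output weights are spread out and sum to zero. We run single-sample SGD without injected noise for $N$ steps, with a smooth schedule that starts above an explicit critical step size. The probability of ending at the global optimum tends to $1/2$ if $N\ll k^{5/3}$ and to $1$ if $N\gg k^{5/3}$. For $N\asymp k^{5/3}$ we identify its exact limit. A schedule that starts below the critical step size does not escape the spurious optimum in polynomial time. One that pauses at the critical step size needs only $N\gg k^{4/3}$.

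## 1 Introduction

Neural networks are usually trained by stochastic gradient descent (SGD) with a step size that starts large and decays to zero. A common explanation is that the early noise dislodges the iterate from poor local optima, and the later small steps let it settle in a good one.

Zhou et al. (2019) support this explanation in a convolutional neural network (CNN) for which Du et al. (2018) had found a spurious local optimum. They prove that gradient descent reaches the global optimum if large artificial noise is injected and then reduced. They leave the sampling noise of SGD and the annealing of its step size unanalyzed.

Their model has exactly two outcomes, so the quality of a schedule is a single number: the probability of the right outcome. This suggests a quantitative question.

> ***How slowly must the step size decay for SGD to do better than a coin flip between the two optima?***

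We answer it for balanced teachers, which are the hardest instances for gradient descent in their experiments. Let the network have $k$ patches of dimension $p\asymp k$. The outcome is decided while the step size passes through

$$\eta_c=\frac{4}{k+2(1-1/\pi)^{3/2}\sqrt{kp}}.$$

Starting from the spurious optimum, with polynomially many steps $N$, we prove the following limits.

| Schedule | Length | Probability of the global optimum |
|---|---|---|
| Starts below $\eta_c$ | any polynomial | $0$ |
| Crosses $\eta_c$ (e.g., linear or cosine) | $N\ll k^{5/3}$ | $1/2$ |
| Crosses $\eta_c$ | $N\asymp k^{5/3}$ | $\Psi(\theta)\in(1/2,1)$, see (2) |
| Crosses $\eta_c$ | $N\gg k^{5/3}$ | $1$ |
| Pauses at $\eta_c$ | $N\gg k^{4/3}$ | $1$ |

Above $\eta_c$, the noise erases the initialization but favors neither optimum. Below $\eta_c$, it is too weak to change the basin. Near $\eta_c$, the linear forces on the overlap with the teacher cancel. What remains is a quadratic force from the even part of the ReLU, and it always points toward the global optimum. The schedule must stay near $\eta_c$ long enough for this force to act.

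To our knowledge, this is the first sharp threshold in the annealing speed for SGD's choice between a global and a spurious optimum of a neural network.

Section 2 gives the setting, Section 3 the main theorem, and Section 4 the other two schedules. Section 5 discusses related work. The lemmas are proved in the appendices.

**Notations.** Limits are taken as $k\to\infty$. The constants $c,C>0$ do not depend on $k$. An event has *overwhelming probability* if its failure probability is smaller than every power of $1/k$. The notation $\tilde O(\cdot)$ hides powers of $\log k$. Bounds on random quantities hold at all relevant steps simultaneously, with overwhelming probability. We write $\Delta$ for a one-step increment and $\mathbb E_t$ for expectation given the past.

## 2 Model and Algorithm

### 2.1 Neural Network Model

The input $Z=[Z_1,\dots,Z_k]\in\mathbb R^{p\times k}$ has independent $N(0,1)$ entries, and $p=\lceil\kappa k\rceil$ for a fixed $\kappa>0$. With $\sigma$ the ReLU, the network and the loss are

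$$f(Z,w,a)=a^\top\sigma(Z^\top w),\qquad \mathcal L(w,a)=\tfrac12\mathbb E\big(f(Z,w,a)-f(Z,w^*,a^*)\big)^2,$$

where $\|w\|_2=\|w^*\|_2=1$.

**Assumption 1 (Balanced teacher).** $\mathbf 1^\top a^*=0$, $\|a^*\|_2=1$ and $\|a^*\|_\infty\le C/\sqrt k$.

The global optimum is $(w^*,a^*)$. The spurious local optimum of Du et al. (2018) is $(-w^*,-a^*/(\pi-1))$.

### 2.2 Optimization Algorithm

Each step draws one fresh sample $Z$ and computes

$$e=f(Z,w,a)-f(Z,w^*,a^*),\quad h=\sigma(Z^\top w),\quad \zeta=(I-ww^\top)\sum_j a_j1\{Z_j^\top w>0\}Z_j.$$

Both layers use the same step size:

$$a_{t+1}=a_t-\eta_t\,e\,h,\qquad w_{t+1}=\frac{w_t-\eta_t\,e\,\zeta}{\|w_t-\eta_t\,e\,\zeta\|_2},\qquad \eta_t=\frac{\gamma(t/N)}k. \tag{1}$$

**Assumption 2 (Schedule).** The fixed function $\gamma:[0,1]\to[0,4)$ is $C^2$ and nonincreasing, with $\gamma(0)>0=\gamma(1)$. Also $k^{1+c}\le N\le k^C$.

**Assumption 3 (Initialization).** $\|a_0\|_2\le C$, $\|a_0\|_\infty\le k^{-1/2}\log k$ and $|\mathbf 1^\top a_0|\le\log k$. Also $\limsup w_0^\top w^*\le0$ and $\limsup a_0^\top a^*\le0$.

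The spurious optimum satisfies Assumption 3. So does a uniformly random $w_0$ with $a_0\sim N(0,I/k)$, with probability tending to one. All three assumptions are in force from now on.

Fix $\varepsilon\in(0,1)$. Let $\mathsf{Glob}$ be the event

$$\|w_N-w^*\|_2+\|a_N-a^*\|_2+|\mathbf 1^\top a_N|\le\varepsilon.$$

Define $\mathsf{Spur}$ in the same way with the spurious optimum. The last term ensures that the loss is also close to its value at that optimum.

## 3 Convergence Analysis

We use the constants

$$v=\frac{\pi-1}{2\pi},\quad \alpha=\frac1{4v},\quad J=1+\alpha^2,\quad b=\frac{3\alpha}{4\pi},\quad q_c=\sqrt{\frac{\alpha}{2\kappa}},\quad \varsigma^2=q_c\Big(q_c+\frac\alpha2\Big),$$

and $\gamma_c=4/\big(1+2(1-1/\pi)^{3/2}\sqrt\kappa\big)$. For a two-sided Brownian motion $W$ and $0<\theta<\infty$, define

$$\Psi(\theta)=\mathbb P\Big(\exists\,\varphi\in C_c^\infty(\mathbb R):\ \int\big(\varphi'^2+(s^2-1)\varphi^2\big)ds<\theta\int\varphi^2dW\Big). \tag{2}$$

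This is the probability that a white-noise potential of strength $\theta$ lowers the ground-state energy of the harmonic oscillator. Set $\Psi(0)=1/2$ and $\Psi(\infty)=1$.

**Theorem 1.** *Suppose $\gamma(0)>\gamma_c$, and that $\gamma$ crosses $\gamma_c$ with slope $\gamma'_c<0$. Let*

$$\theta_k=\frac{b\varsigma}{J^{5/4}}\left(\frac{\gamma_c^2(4-\gamma_c)}{\alpha|\gamma'_c|}\cdot\frac{N}{k^{5/3}}\right)^{3/4}.$$

*If $\theta_k\to\theta\in[0,\infty]$, then $\mathbb P(\mathsf{Glob})\to\Psi(\theta)$ and $\mathbb P(\mathsf{Spur})\to1-\Psi(\theta)$.*

**Proposition 2.** *The function $\Psi$ is continuous and nondecreasing on $[0,\infty]$, and $1/2<\Psi(\theta)<1$ for $0<\theta<\infty$.*

Thus the success probability tends to one if and only if $N/k^{5/3}\to\infty$. It tends to $1/2$ if and only if $N/k^{5/3}\to0$.

The proof tracks three statistics. Let $\bar a=a-(\mathbf 1^\top a/k)\mathbf 1$ and $r=\|\bar a\|_2^2$, and set

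$$X=(m,u,q)=\big(w^\top w^*,\ a^\top a^*,\ r-(a^\top a^*)^2\big).$$

For standard Gaussians $x,x^*$ with correlation $m$, let $K(m)=\operatorname{Cov}(\sigma(x),\sigma(x^*))$. The arc-cosine formula gives

$$K(0)=0,\qquad K(1)=v,\qquad K(-1)=-\frac1{2\pi},\qquad K'(m)=\frac14+\frac{\arcsin m}{2\pi}.$$

Define a vector field $F(X,\gamma)$ by

$$F^m=uK'(m)(1-m^2)-Dm,\qquad F^u=K(m)-vu,\qquad F^q=2v(TR-q), \tag{3}$$

where

$$T=\frac{\gamma}{2-\gamma/(2\pi)},\qquad R=v(1+q+u^2)-2uK(m),\qquad D=\frac\kappa2TR\,(q+u^2).$$

For $|m|>1$, extend $K(m)$ and $K'(m)(1-m^2)$ by their boundary values. We place step $t$ at time $\tau_t=\sum_{i<t}\eta_i$ and regard sequences as step functions of $\tau$. A dot denotes $d/d\tau$.

**Lemma 3 (Reduced dynamics).** *We have $|X|\le C$, $\|a\|_\infty=\tilde O(k^{-1/2})$ and $\mathbf 1^\top a=\tilde O(1)$. There are martingale differences $\xi_t=\tilde O(1)$ and a piecewise linear path $\tilde X=X+\tilde O(1/k)$ such that*

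$$\dot{\tilde X}=F(X,\gamma)+\xi+\varrho, \tag{4}$$

*with $\varrho^m=\tilde O(k^{-1/2}|m|+k^{-1})$, $\varrho^u=0$ and $\varrho^q=\tilde O(k^{-1/2})$. There is also a Lipschitz path $\bar X=X+\tilde O(k^{-1/2})$ such that*

$$\dot{\bar X}=F(\bar X,\gamma)+\tilde O(k^{-1/2}). \tag{5}$$

The field $F$ vanishes at the uninformative state $(0,0,q_*(\gamma))$, where

$$q_*(\gamma)=\frac{Tv}{1-Tv}=\frac{2v\gamma}{4-\gamma}.$$

The stability of this state is governed by $\lambda=\frac\alpha4-\frac\kappa2q_*(\gamma)^2$. This quantity is nondecreasing in time and vanishes at $\gamma_c$, where $q_*=q_c$. In Theorem 1 it crosses zero at speed

$$L=\frac{2\alpha|\gamma_c'|}{\gamma_c^2(4-\gamma_c)}\cdot\frac kN.$$

The outcome is decided on a time scale $1/\omega$. Take $\omega=\sqrt{L/(2J)}$ if $\theta<\infty$, and $\omega=(b\varsigma/J^2)^{2/3}k^{-1/3}$ if $\theta=\infty$. In both cases,

$$ck^{-1/3}\le\omega\le k^{-c},\qquad k/N=o(\omega). \tag{6}$$

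Set

$$\ell=\frac{\varsigma}{J\sqrt{k\omega}},\qquad \delta=\omega^{1/20},\qquad \nu=k^{-1/2}\delta^{-5}.$$

Then $k^{-1/2}=O(\delta^{30})$, $\nu=O(\delta^5\ell)$ and $\ell=O(\omega)$.

Finally, let $\hat q$ solve $\dot{\hat q}=-2v(1-Tv)(\hat q-q_*(\gamma))$ with $\hat q(0)=q_*(\gamma(0))$. Write $\chi=q-\hat q$ and $n=\sqrt{m^2+u^2}$.

### 3.1 Phase I: Forgetting the Initialization

Let $\tau_{\rm in}$ be the first time at which $\lambda\ge-\delta^4$.

**Lemma 4.** *If $\gamma(0)>\gamma_c$, then $n+|\chi|\le2\nu$ at time $\tau_{\rm in}$.*

So large steps do remove the iterate from the spurious optimum, but they leave it uncorrelated with the teacher.

### 3.2 Phase II: Choosing a Basin

Introduce a slow coordinate $y=(m+\alpha u)/J$ and a fast coordinate $z=u-\alpha m$. The *window* runs from $\tau_{\rm in}$ to the first later time at which $|y|\ge\delta$ or $\lambda\ge\delta^2$. The exit is *positive* if $y\ge\delta$ at that time. It is *negative* if $\lambda\ge\delta^2$ and $y\le-\delta^{5/2}$.

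Let $\tau_c$ be the first time at which $\gamma\le\gamma_c$. With $\tilde y$ computed from $\tilde X$, rescale by

$$s=\omega(\tau-\tau_c),\qquad Y_k=\frac{\tilde y}{\ell},\qquad \Lambda=\frac{\lambda}{J\omega},\qquad B_k=\frac{b\ell}{J\omega}.$$

Note that $B_k=\theta_k$ if $\theta<\infty$, and $B_k=1$ if $\theta=\infty$.

**Lemma 5.** *In the window, $y>-\delta$ and $|z|+|\chi|\le C(\delta|y|+\nu)$. Moreover,*

$$dY_k=(\Lambda Y_k+B_kY_k^2+E_k)\,ds+dW_k,\qquad |E_k|\le o(1)(1+|\Lambda|+B_k|Y_k|)(1+|Y_k|). \tag{7}$$

*The process $W_k$ extends to $\mathbb R$ so that it converges weakly to a two-sided Brownian motion, and so that $\Gamma_k=\sup_{j\in\mathbb Z}(1+|j|)^{-2/3}\operatorname{osc}_{[j,j+1]}W_k$ is tight.*

**Lemma 6.** *In the setting of Theorem 1, the probabilities of a positive and a negative exit tend to $\Psi(\theta)$ and $1-\Psi(\theta)$, respectively.*

### 3.3 Phase III: Converging to the Chosen Optimum

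**Lemma 7.** *Outside an event of probability $o(1)$, a positive exit implies $\mathsf{Glob}$ and a negative exit implies $\mathsf{Spur}$.*

Since $\mathsf{Glob}$ and $\mathsf{Spur}$ are disjoint, Lemmas 6 and 7 prove Theorem 1.

## 4 Extension to Other Schedules

Only Lemma 6 uses the slope of the schedule. The other lemmas need only a choice of $\omega$ that satisfies (6).

**Theorem 8.**

*(a) If $\gamma(0)<\gamma_c$ and SGD starts at the spurious optimum, then $\mathbb P(\mathsf{Spur})\to1$.*

*(b) If $\gamma(0)>\gamma_c$, $\gamma=\gamma_c$ on an interval of positive length, and $N/k^{4/3}\to\infty$, then $\mathbb P(\mathsf{Glob})\to1$.*

*Proof.* For (a), take $\omega=\max\{k^{-1/3},\sqrt{k/N}\}$. Then $\lambda\ge c$ throughout, and the initial point lies in the set $\mathcal K_-$ of Appendix D. The proof of Lemma 7 applies from time zero.

For (b), choose $\omega$ as in the case $\theta=\infty$. Then $B_k=1$, and $\Lambda=0$ for $0\le s\le c\omega N/k$, where $\omega N/k\to\infty$. By Appendix C.3, the exit is positive with probability tending to one. Lemma 7 completes the proof. ∎

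## 5 Discussions

**Sampling Noise vs. Injected Noise.** Zhou et al. (2019) evaluate gradients at perturbed parameters, which smooths the objective. They use population or large-batch gradients and a step size $O(k^{-4}p^{-6})$. For $p\asymp k$, their iteration bound is at least of order $k^{11}$. Algorithm (1) uses unbiased single-sample gradients, and Theorem 1 gives matching upper and lower bounds for it. Their result covers general teachers and fixed dimensions, which ours does not.

**Connection to High-Dimensional Limits.** The reduction of SGD to summary statistics, with a correction caused by the step size, goes back to Saad and Solla (1995). Ben Arous et al. (2022) prove general limit theorems of this kind for a constant step size $\eta$ over $O(1/\eta)$ iterations. They also exhibit stability transitions at uninformative fixed points. Our problem requires polynomially longer times and a changing step size. It also contains a variable, $\mathbf 1^\top a$, that moves by order one at every step.

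**Connection to Dynamic Bifurcations.** For a scalar diffusion in an asymmetric double well driven at speed $\epsilon$, Berglund and Gentz (2002) show that transitions become likely at noise level $\epsilon^{3/4}$. Our exponent $5/3$ is that scaling, with noise $k^{-1/2}$ and speed $k/N$. Carinci (2013) finds a random outcome at the corresponding scale in the mean-field Ising model. The link between Riccati diffusions and random Schrödinger operators is classical (Halperin, 1965; Ramírez et al., 2011). Our contribution is to locate such a bifurcation in SGD and to prove that it determines the result of the whole run.

**Scope.** The threshold concerns one run of (1) with a fixed smooth schedule shape. It is not a sample complexity lower bound, since independent restarts also succeed. We do not treat unbalanced teachers, mini-batches or discontinuous schedules. We do not prove that $k^{4/3}$ is optimal over all schedules.

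**Other Related Works.** Kleinberg et al. (2018) analyze escape under a one-point convexity assumption on a smoothed loss. Ozgul et al. (2026) prove an exponential advantage of decaying over small constant step sizes, for block-separable objectives with additive Gaussian gradient noise. Neither work gives a threshold in the decay speed or a limiting selection probability.

## A Preliminaries

We use Azuma's inequality in the following form. If martingale differences $\xi_t$ are $\tilde O(1)$ and have polynomially bounded moments, then $\sum c_t\xi_t=\tilde O((\sum c_t^2)^{1/2})$ for deterministic weights $c_t$. This follows by truncation. Since $N\le k^C$, we may take union bounds over all time intervals and coordinates.

### A.1 Proof of Lemma 3

Let $\mu=(2\pi)^{-1/2}$, $g=\gamma/(2\pi)<2/\pi$, $x=Z^\top w$, $x^*=Z^\top w^*$ and $h^*=\sigma(x^*)$. Define

$$\beta=\mu\mathbf 1^\top a,\qquad H=\frac{\mathbf 1^\top h}{k\mu},\qquad \bar e=\bar a^\top h-a^{*\top}h^*.$$

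Then $e=\bar e+\beta H$ and $\Delta\beta=-gHe$. Let $\Pi$ be the projection onto $\mathbf 1^\perp$.

**Step 1: Conditional means.** The patches are independent, and $\bar a,a^*\perp\mathbf 1$. Therefore

$$\mathbb E_t[H\bar e]=0,\qquad \mathbb E_t[e\bar e]=R,\qquad \mathbb E_t[e\,\Pi h]=v\bar a-K(m)a^*. \tag{8}$$

Also $\zeta^\top w^*=\sum_ja_j1\{x_j>0\}(x_j^*-mx_j)$, where $x^*-mx$ is independent of $x$. Gaussian integration by parts gives

$$\mathbb E_t[e\,\zeta^\top w^*]=-u(1-m^2)\,\mathbb P(x_1>0,x_1^*>0)=-u(1-m^2)K'(m). \tag{9}$$

**Step 2: A priori bounds.** Stop the process when $r>C_0$, $|\beta|>2\log k$ or $\|\bar a\|_\infty>k^{-1/2}\log^4k$. Before that time, Gaussian and Bernstein tail bounds give $|\bar e|,\|h\|_\infty,|\zeta^\top w^*|\le\log k$, and

$$H=1+\tilde O(k^{-1/2}),\qquad \frac{\|\Pi h\|_2^2}{k}=v+\tilde O(k^{-1/2}),\qquad \frac{\|\zeta\|_2^2}{k}=\frac{\kappa r}2+\tilde O(k^{-1/2}).$$

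The last estimate uses that, given $x$, the vector $\zeta$ is centered Gaussian with covariance $(I-ww^\top)\sum_ja_j^21\{x_j>0\}$.

The update $\beta_{t+1}=(1-gH^2)\beta_t+gH^2(-\bar e/H)$ is a convex combination. So $\beta$ does not trigger the stop.

By (8), $\bar a_{t+1}=(1-v\eta_t)\bar a_t+\eta_tK(m)a^*+\eta_t\xi'_t$, where the coordinates of $\xi'_t$ are martingale differences of size $O(\log^2k)$. Unroll this recursion. Since $|K|\le v$ and the squared weights sum to $O(1/k)$, Azuma's inequality gives $\|\bar a\|_\infty=O(k^{-1/2}\log^3k)$. So only $r$ can trigger the stop.

**Step 3: Removing $\beta$.** Expanding (1) gives $\Delta u=-\eta e\,a^{*\top}h$, and

$$\Delta m=-\eta e\,\zeta^\top w^*-\tfrac\kappa4\eta\gamma e^2rm+\eta\,\tilde O(k^{-1/2}|m|+k^{-1}),$$

$$\Delta q=-2\eta e\,(\bar a-ua^*)^\top h+v\eta\gamma e^2+\eta\,\tilde O(k^{-1/2}).$$

The exact identity $\Delta(\beta^2)=-2ge(e-\bar e)+g^2H^2e^2$ yields

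$$\gamma e^2=2Te\bar e-\frac{2\pi}{2-g}\Delta(\beta^2)+\tilde O(k^{-1/2}). \tag{10}$$

Substitute (10) into $\Delta m$ and $\Delta q$. The terms with $\Delta(\beta^2)$ are constant multiples of $\frac{\eta_t}{2-g_t}c_t\,\Delta(\beta^2)$, with $c_t=r_tm_t$ or $c_t=1$. Here $\Delta c_t=\tilde O(\eta_t)$, and the sequence $\eta_t/(2-g_t)$ has total variation $O(1/k)$. Summing by parts, these terms contribute $\tilde O(1/k)$ in total, plus $\tilde O(\eta_t/k)$ per step.

By (8) and (9), the remaining main terms have conditional mean $\eta F$. This proves (4) up to the stop, with

$$\xi^m=-e\,\zeta^\top w^*-\tfrac\kappa2Te\bar e\,rm-F^m,\qquad \xi^u=-e\,a^{*\top}h-F^u. \tag{11}$$

**Step 4: Smoothing.** Let $M(\tau)=\int_0^\tau \exp(\tau'-\tau)\,\xi(\tau')\,d\tau'$. Azuma's inequality gives $M=\tilde O(k^{-1/2})$. The path $\bar X=\tilde X-M$ has derivative $F(X,\gamma)+\varrho+M$, which proves (5) up to the stop.

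Since $|K|\le v$ and $1-Tv\ge c$, equation (5) bounds first $|u|$ and then $q$ by constants independent of $C_0$. For large $C_0$, the stop therefore does not occur. ∎

### A.2 Expansions at the Uninformative State

In the differential equations and inequalities below, the variables $m,u,q,n,\chi,y,z$ are computed from $\bar X$.

The quantity $\gamma^2$ changes by $O(k/N)$ per unit of time. Also $\hat q$ is an exponentially weighted average of past values of $q_*$. Hence the lag $d=|\hat q-q_*|$ is always $O(\sqrt{k/N})=O(\delta^{10})$. While $\gamma\ge\gamma_c/2$, it is $O(k/N)=o(\omega)$.

From (3), $D=\frac\alpha4-\lambda+O(|\chi|+n^2+d)$. Consequently,

$$\dot\chi=-2v(1-Tv)\chi+O(n^2)+\tilde O(k^{-1/2}), \tag{12}$$

$$\begin{pmatrix}\dot m\\ \dot u\end{pmatrix}=\begin{pmatrix}\lambda-\frac\alpha4&\frac14\\ \frac14&-v\end{pmatrix}\begin{pmatrix}m\\u\end{pmatrix}+O\big((n+|\chi|+d)n\big)+\tilde O(k^{-1/2}). \tag{13}$$

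This symmetric matrix has determinant $-v\lambda$. For $\lambda<0$, its top eigenvalue is at most $c\lambda$. For $\lambda=0$, the coordinates $y$ and $z$ diagonalize it, with eigenvalues $0$ and $-(v+\alpha/4)$.

Since $\alpha v=1/4$, the combination $F^m+\alpha F^u$ vanishes at $m=0$. Expanding $K$ gives

$$F^m+\alpha F^u=mG,\qquad G=\lambda+\frac u{2\pi}+\frac{\alpha m}{4\pi}+O(|\chi|+n^2+d). \tag{14}$$

## B Proof for Phase I

**Step 1: The frozen flow.** Fix $\gamma\in(\gamma_c,4)$. We claim that every solution of $\dot X=F(X,\gamma)$ starting in $\{-1\le m\le0,\ u\le0,\ q\ge0\}$ converges to $(0,0,q_*)$. This set is invariant, and solutions in it are bounded.

Let $A=\limsup|m|$. On $[-1,0]$ we have $|K(m)|\le|m|/4$, so $\limsup|u|\le\alpha A$. Minimizing $R$ over $u$ gives $R\ge v(q+1-\alpha^2m^2)$. The equation for $q$ then shows that $\liminf q$ and $\liminf TR$ are both at least $q_*(1-\alpha^2A^2)$. Hence

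$$\liminf D\ge\tfrac\kappa2q_*^2(1-\alpha^2A^2)^2>\tfrac\alpha4(1-\alpha^2A^2)^2.$$

Choose times tending to infinity along which $|m|\to A$ and $\dot m\to0$. Note that $K'(-A)\le\frac14(1-\frac2\pi A)$. If $A>0$, the equation for $m$ therefore gives

$$(1-\alpha^2A^2)^2<\big(1-\tfrac2\pi A\big)(1-A^2).$$

But $\alpha^2<0.54<2/\pi$, so $1-\alpha^2A^2$ is at least as large as each factor on the right. Thus $A=0$, and the claim follows.

**Step 2: Proof of Lemma 4.** On bounded time intervals, every subsequential limit of $\bar X$ is a frozen solution as in Step 1. So $n+|\chi|$ falls below any given constant within bounded time.

The inequality $\lambda\le\lambda(0)/2$ lasts for a time at least $cN/k$. By (12) and (13), $n+|\chi|$ then decays to $\tilde O(k^{-1/2})$ within a further time $O(\log k)$.

Afterwards, whenever $\lambda\le-\delta^4$ and $n+|\chi|=\nu$, the derivative of $n+|\chi|$ is at most

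$$-c\delta^4\nu+O(\delta^{10}\nu)+\tilde O(k^{-1/2})<0.$$

So this level is not crossed before $\tau_{\rm in}$. ∎

## C Proof for Phase II

### C.1 Proof of Lemma 5

**Drift.** Put $\rho=|z|+|\chi|$. In the window, as long as $\rho\le\delta$, equations (12) and (13) give

$$\dot\rho\le-c\rho+C\delta|y|+\nu,\qquad |\dot y|\le C\delta(|y|+\rho)+\nu.$$

For a large constant $C_2$, the inequality $\rho\le C_2(\delta|y|+\nu)$ holds initially by Lemma 4. At equality, $\dot\rho+C_2\delta|\dot y|<0$, so it persists.

Since $m=y-\alpha z/J$ and $u=\alpha y+z/J$, we obtain

$$m=y+O(\delta)(|y|+\ell),\qquad G=\lambda+by+O(\delta)|y|+o(\omega).$$

These estimates also hold for $X$ and $\tilde X$. At $y=-\delta/2$ they give $mG\ge c\delta^2$, so $\bar X$ cannot cross that level. Substituting them into (4) and (14) and dividing by $J\omega\ell$ gives (7), with

$$dW_k=(J\ell)^{-1}(\xi^m+\alpha\xi^u)\,d\tau.$$

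**Noise.** Let $\Phi=\zeta^\top w^*+\alpha a^{*\top}h$. In the window, (11) gives $\xi^m+\alpha\xi^u=-e\Phi+\tilde O(\delta)$. Also

$$\mathbb E_t[e\Phi]=O(\delta),\qquad \mathbb E_t\Phi^2=\tfrac12\|a\|_2^2(1-m^2)+\alpha^2v=\tfrac{q_c}2+\tfrac\alpha4+O(\delta).$$

The pair $(e-\beta,\Phi)$ is a sum of $k$ independent centered pairs, each of sub-Gaussian size $\tilde O(k^{-1/2})$. Its third and fourth cumulants are therefore $\tilde O(k^{-1/2})$. Hence

$$\mathbb E_t(\xi^m+\alpha\xi^u)^2=\big(\tfrac{q_c}2+\tfrac\alpha4\big)\mathbb E_te^2+\tilde O(\delta).$$

In the window, $TR=q_c+O(\delta)$. By (10), summation by parts and Azuma's inequality, over any range of steps in the window,

$$\sum\eta_t\gamma_t\,\mathbb E_te^2=(2q_c+\tilde O(\delta))\sum\eta_t+\tilde O(k^{-1/2}).$$

We have $\eta_t^2=\eta_t\gamma_t/k$ and $J^2\ell^2k\omega=\varsigma^2$. So on $s$-intervals of length at most one, the predictable quadratic variation of $W_k$ equals the length up to a uniform $o(1)$. The steps of $W_k$ are $\tilde O(k^{-1/2})$, which gives Lindeberg's condition.

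Extend $W_k$ outside the window by independent Brownian increments, and normalize $W_k(0)=0$. A martingale array that satisfies Lindeberg's condition, and whose predictable quadratic variation converges in probability to elapsed time, converges weakly to Brownian motion (Ethier and Kurtz, 1986, Section 7.1).

Finally, stop the martingale on each unit interval before its quadratic variation exceeds $2$. Doob's inequality gives

$$\mathbb P(\Gamma_k>A)\le CA^{-2}\sum_j(1+|j|)^{-4/3}+o(1),$$

which proves tightness. ∎

### C.2 Proof of Lemma 6 for $\theta<\infty$

Here $\Lambda=2s+o(1)(1+|s|)$, and we absorb the error into $E_k$. The limit equation is

$$dY=(2sY+\theta Y^2)\,ds+dW. \tag{15}$$

The window opens at $s\asymp-\delta^{-16}$, where $Y_k=o(1)$. The value $\lambda=\delta^2$ is reached at $s\asymp\delta^{-18}$. The level $\delta/\ell$ of a positive exit lies between $c\delta^{-19}$ and $k$.

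By Skorokhod's representation, along subsequences we may assume three things almost surely: $W_k\to W$ locally uniformly, $\sup_k\Gamma_k<\infty$, and (7) holds for all large $k$.

**Step 1: Barriers.** Let $U_k(s)=\int_{-\infty}^s\exp(s'-s)\,dW_k(s')$. Then $|U_k(s)|\le C\Gamma_k(1+|s|)^{2/3}$, and $U_k$ converges locally uniformly. The path $\hat Y_k=Y_k-U_k$ solves the ordinary differential equation

$$\hat Y_k'=2sY_k+\theta_kY_k^2+U_k+E_k.$$

So there is a finite random $S$ with the following property for large $k$. Whenever $|s|\ge S$ and $|\hat Y_k|\ge|s|^{3/4}$,

$$\hat Y_k'=(2+\epsilon_1)s\hat Y_k+(1+\epsilon_2)\theta_k\hat Y_k^2,\qquad |\epsilon_1|,|\epsilon_2|\le\tfrac1{10}.$$

The same holds for solutions of (15). After enlarging $S$, comparison gives three facts.

- **(a)** On $s\le-S$, the bound $|\hat Y_k|\le|s|^{3/4}$ is preserved forward in time.
- **(b)** If $\hat Y_k(s_1)>s_1^{3/4}$ for some $s_1\ge S$, then $\hat Y_k'\ge s\hat Y_k+\theta_k\hat Y_k^2/2$ from then on.
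- **(c)** If $\hat Y_k(s_1)<-s_1^{3/4}$ for some $s_1\ge S$, then $-\hat Y_k(s)\ge\min\{s_1^{3/4}\exp(\frac{s^2-s_1^2}2),\ \frac{s}{2\theta_k}\}$ from then on.

For fixed $s_1$, case (b) forces a positive exit by $s=O(\sqrt{\log k})$. Case (c) gives $-y\ge c\ell\delta^2/(\omega\theta_k)\ge c\delta^2$ at the end of the window, which is a negative exit.

**Step 2: Convergence.** The difference of two solutions $Y^{(1)},Y^{(2)}$ of (15) has logarithmic derivative $2s+\theta(Y^{(1)}+Y^{(2)})$. So at most one solution is $O(|s|^{3/4})$ as $s\to-\infty$, and at most one is $O(s^{3/4})$ as $s\to+\infty$.

By (a) and the Arzelà–Ascoli theorem, the first of these solutions exists, and $Y_k$ converges to it on $(-\infty,-S]$. Call it $Y$. Gronwall's inequality extends the locally uniform convergence up to the explosion time of $Y$. The same argument shows that $Y$ is the limit of the solutions started from zero at time $-j$. Hence $Y$ is adapted to the increments of $W$.

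**Step 3: The alternatives.** Explosion requires $\theta>0$ and can only be to $+\infty$. If it occurs, enlarge $S$ so that it occurs in $(-S,S)$. For a large constant $A>S^{3/4}$, we have $\hat Y_k'>0$ at level $A$ throughout $[-S,S]$. Since $\hat Y_k$ exceeds $A$ before time $S$, fact (b) applies at $S$.

If $Y$ does not explode, then it satisfies the hypothesis of (b) or of (c), or it is $O(s^{3/4})$ at $+\infty$. The first two hypotheses are strict inequalities, so they pass to $Y_k$.

The third case has probability zero. By Step 2, given the increments of $W$ after time zero, it occurs for at most one value of $Y(0)$. But $Y(0)$ is independent of those increments, and it has no finite atoms by Girsanov's theorem.

If $\theta=0$, then $Y$ is an odd function of $W$. So (b) and (c) each have probability $1/2$. If $\theta>0$, then (b) implies explosion. So for large $k$ the exit is positive when $Y$ explodes, and negative otherwise.

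**Step 4: The explosion probability.** Let $P=-(\theta Y+s)$, so that

$$dP=(s^2-1-P^2)\,ds-\theta\,dW.$$

Define the quadratic form

$$Q(\varphi)=\int\big(\varphi'^2+(s^2-1)\varphi^2\big)ds-\theta\int\varphi^2dW,$$

where $\int\varphi^2dW=-2\int\varphi\varphi'W\,ds$. If $Y$ does not explode, integration by parts gives $Q(\varphi)=\int(\varphi'-P\varphi)^2ds\ge0$ for every test function $\varphi$.

Suppose that $Y$ explodes at $s_*$. For $s<s_*$, let $\psi=\exp\int^sP$. Then $d\psi'=\psi\,((s^2-1)ds-\theta\,dW)$. So $(\psi,\psi'+\theta W\psi)$ is a nonzero solution of a linear system with continuous coefficients. Since $P=\psi'/\psi$ blows up, $\psi(s_*)=0$ and $\psi'(s_*)\ne0$.

Extend $\psi$ by zero after $s_*$. Both $\psi$ and $\psi'$ have Gaussian decay at $-\infty$. Integration by parts gives

$$Q(\psi+\epsilon\varphi)=2\epsilon\,\psi'(s_*-)\varphi(s_*)+\epsilon^2Q(\varphi),$$

which is negative for suitable $\epsilon$ and $\varphi$. Truncation and mollification then produce a test function with $Q<0$. The explosion probability is therefore $\Psi(\theta)$. ∎

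### C.3 Proof of Lemma 6 for $\theta=\infty$

We use only that $B_k=1$ and that $\Lambda\to0$ uniformly on $[0,j]$ for every fixed integer $j$. If the exit is not positive, then the window contains $[0,j]$. On that interval, (7) gives

$$dY_k\ge(\tfrac12Y_k^2-1)\,ds+dW_k.$$

Hence every test function $\varphi$ supported in $[0,j]$ satisfies

$$\int\varphi^2dW_k\le\int\big(-2\varphi\varphi'Y_k-\tfrac12\varphi^2Y_k^2+\varphi^2\big)ds\le\int(2\varphi'^2+\varphi^2)\,ds.$$

Apply this to $j$ disjoint translates of one nonzero bump function. The left sides converge jointly to independent, identically distributed, nondegenerate Gaussians. So all $j$ inequalities hold with limiting probability at most $(1-c)^j$. Let $j\to\infty$. ∎

### C.4 Proof of Proposition 2

The left side of the inequality in (2) equals $\int(\varphi'+s\varphi)^2ds\ge0$. So the event grows with $\theta$. Lemma 6 holds for every convergent sequence $\theta_k$, so a diagonal argument gives continuity on $[0,\infty]$.

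Truncations of $\varphi=\exp(-s^2/2)$ show that the event contains $\{\int\exp(-s^2)\,dW>0\}$, which has probability $1/2$. For any nonzero compactly supported $\varphi$, the variables $\int\exp(-s^2)\,dW$ and $\int\varphi^2dW$ form a nondegenerate Gaussian pair. Hence $\Psi(\theta)>1/2$.

For the upper bound, fix a large deterministic $S$ and restart $U$ from zero at time $S$. With probability at least $1/2$, independently of the past, $|U(s)|\le Cs^{2/3}$ for all $s\ge S$, where $C$ does not depend on $S$. By (c), a solution with $Y(S)<-S^{3/4}$ then never explodes. The event $Y(S)<-S^{3/4}$ has positive probability by Girsanov's theorem. Hence $\Psi(\theta)<1$. ∎

## D Proof for Phase III

We prove Lemma 7. For a small constant $c_1$ and a large constant $C_1$, let $V=|y|\exp(-C_1|\chi|)$ and

$$\mathcal K_\pm=\{\pm m>0,\ \ \pm u>0,\ \ c_1\le m/u\le1/c_1,\ \ V\ge\delta^3\}.$$

By Lemma 5, a positive exit places $\bar X$ in $\mathcal K_+$, with $\lambda\ge-\delta^4$ from then on. A negative exit places it in $\mathcal K_-$, with $\lambda\ge\delta^2$ from then on.

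**Step 1: Invariance.** On the face $|m|=c_1|u|$ we have $|m|\le1/2$, so $K'(m)(1-m^2)\ge1/8$. Since $D$ is bounded, the derivative of $|m|-c_1|u|$ is at least

$$(1/8-Cc_1)|u|-\tilde O(k^{-1/2})>0.$$

The function $K(m)$ has the sign of $m$, and $|K(m)|\ge c|m|$. So on the face $|u|=c_1|m|$, the derivative of $|u|-c_1|m|$ is at least

$$(c-Cc_1)|m|-\tilde O(k^{-1/2})>0.$$

Between these faces, $m/(Jy)\in[c,1]$ and $V\asymp n$. Choose $C_1$ so large that the decay of $|\chi|$ in (12) absorbs the $O(|\chi|)$ term in (14). Then on $\mathcal K_\pm$,

$$\frac{\dot V}V\ge\frac m{Jy}\Big(\lambda+\frac u{2\pi}+\frac{\alpha m}{4\pi}\Big)-C(n^2+\delta^{10}). \tag{16}$$

At $V=\delta^3$, the right side is at least $c\delta^3$ in $\mathcal K_+$ and at least $c\delta^2$ in $\mathcal K_-$. So the path stays in its set.

**Step 2: Convergence of the statistics.** For every fixed $\gamma_1>0$, the time spent with $\gamma\le\gamma_1$ is of order $N/k$. Once $\gamma\le\gamma_c/2$, inequality (16) gives $\dot V\ge cV$ whenever $V$ is below a small constant. After a further time $O(\log k)$, we therefore have $\pm m,\pm u\ge c$ until the end.

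Any subsequential limit of $\bar X(\tau_N+\cdot)$ is a bounded solution on $(-\infty,0]$ of

$$\dot m=uK'(m)(1-m^2),\qquad \dot u=K(m)-vu,\qquad \dot q=-2vq,$$

with $c\le\pm m\le1$ and $\pm u\ge c$. If $|m|<1$ at some time, then $|m|$ would fall below $c$ in finite backward time. Thus $m\equiv\pm1$. Boundedness then forces $u\equiv K(\pm1)/v$ and $q\equiv0$.

Since $\|a-ua^*\|_2^2=q+\tilde O(1/k)$, the final iterate converges to the corresponding optimum.

**Step 3: Convergence of $\mathbf 1^\top a$.** Let $\gamma_1$ be small. Before the stop of Appendix A.1 and while $\gamma\le\gamma_1$, equation (8) gives

$$\mathbb E_t\beta_{t+1}^2\le(1-g_t)\beta_t^2+Cg_t^2.$$

The sum of $g_t$ over these steps is of order $N$. Hence $\mathbb E[\beta_N^2;\text{ no stop}]\le C\gamma_1+o(1)$. Since $\gamma_1$ is arbitrary, $\mathbf 1^\top a_N\to0$ in probability. ∎
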